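# Quasi-polynomial projection onto the solution set: exactly for linear programs, up to entrywise relative residuals for semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [A. Lin, *AMO* 9(1), 2007], a path-following method was shown to converge to the projection of a given point onto the solution set of a semidefinite program. We study how the cost of this projection depends on the size of the numbers involved. For a solvable linear program with $n$ variables and $L$-bit data, we compute the projection exactly in $(n\log L)^{O(\log n)}$ arithmetic operations on numbers of polynomial length. The same bound holds for linear programming itself. For a solvable semidefinite program of order $n$ with no duality gap, we compute a floating-point solution that satisfies every optimality equation to relative accuracy $\varepsilon$ and is nearly as close to the given point as the projection is. This takes $n^{O(\log n)}(L+\log(1/\varepsilon))^{O(1)}$ bit operations and needs neither strict feasibility nor a bound on the solutions.

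**Keywords:** semidefinite program, linear program, projection, arithmetic complexity, backward error

## 1 Introduction

We write $S^n$ for the real symmetric matrices of order $n$, with trace inner product $\langle\cdot,\cdot\rangle$ and induced norm $\|\cdot\|$. Logarithms are to base 2, with $\log 0=-\infty$. For vectors, the expressions $|v|$, $2^v$, $\log v$ and $uv$, and all inequalities, are read entrywise. The all-ones vector is $\mathbf 1$, and $[n]=\{1,\dots,n\}$.

Consider the semidefinite program (SDP) and its dual

$$\min\{\langle C,X\rangle:\mathcal A(X)=b,\ X\succeq0\},\qquad \max\{b^Ty:\mathcal A^*(y)\preceq C\},\tag{1}$$

where $\mathcal A(X)=(\langle A^i,X\rangle)_{i=1}^m$ and the $A^i\in S^n$ are linearly independent. Restricting all matrices to be diagonal gives a linear program (LP). We assume that the solution sets $S_p$ and $S_d$ are nonempty and that the two optimal values agree. Then $S_p\times S_d$ is described by

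$$\mathcal A(X)=b,\qquad \mathcal A^*(y)+S=C,\qquad \langle C,X\rangle-b^Ty=0,\qquad X,S\succeq 0.\tag{2}$$

Let $(X_Q,y_q)$ be the point of $S_p\times S_d$ nearest to a given pair $(Q,q)$. All data, including $(Q,q)$, are integers of at most $L$ bits, and $n,L\ge2$.

A regularized central path leading to the least-norm solution of an LP was introduced in [Zhao and Li, 2002]. It was extended to SDP and to arbitrary $(Q,q)$ in [Lin, 2007], where convergence is proved without a bound on the work. The difficulty in obtaining a good bound is that the entries of a solution can differ enormously in magnitude, while a short path-following step changes magnitudes only by a bounded factor.

For LP, the standard polynomial algorithms use a number of arithmetic operations that grows at least linearly with $L$. The dependence on the right-hand side and the objective can be removed [Tardos, 1986; Vavasis and Ye, 1996], also for separable quadratic objectives [Cui, Li and Miao, 2026]. The dependence on the constraint matrix remains, except in special classes such as network flows [Végh, 2016]. The best general bounds that we know to be independent of $L$ are randomized and exponential in about $\sqrt n$ [Kalai, 1992; Matoušek, Sharir and Welzl, 1996; Gärtner, 1995]. When $L$ is exponential in $n$, following the central path can take exponentially many steps [Allamigeon et al., 2018].

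For SDP, even small data can force all solutions to have exponentially many digits [Pataki and Touzov, 2021; O'Donnell, 2017]. The usual polynomial bounds therefore assume a ball containing a solution [Grötschel, Lovász and Schrijver, 1988], and the general exact algorithm takes exponential time [Porkolab and Khachiyan, 1997].

We prove two results. Both algorithms are deterministic.

**Linear programs (Theorems 4.2 and 4.4).** An LP can be solved, and if it is solvable the projection can be computed exactly, in $(n\log L)^{O(\log n)}$ arithmetic operations on rationals of $n^{O(1)}L$ bits. The operations are $+,-,\times,/$ and comparison. Their number is $n^{O(\log n)}$ whenever $L\le 2^{n^{O(1)}}$.

For the second result, write a system such as (2) as $Bv=d$, $v\in\mathcal K$. Here $v$ lists the free variables and the upper triangular entries of the matrix variables, and $\mathcal K$ requires these matrices to be positive semidefinite. For $0<\varepsilon<1$, call $v$ an *$\varepsilon$-solution* if

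$$v\in\mathcal K,\qquad |Bv-d|\le\varepsilon\,(|B||v|+|d|).\tag{3}$$

Equivalently, $v$ solves exactly a system in which each entry of $B$ and $d$ has been changed by a relative amount of at most $\varepsilon$ [Oettli and Prager, 1964]. A *floating-point number* is $a2^e$, where the integers $a$ and $e$ are written in binary.

**Semidefinite programs (Theorem 5.4).** If (2) is solvable, then $n^{O(\log n)}(L+\log(1/\varepsilon))^{O(1)}$ bit operations suffice to find a floating-point $\varepsilon$-solution of (2) with

$$\|(X,y)-(Q,q)\|\le\Delta+\varepsilon\,(1+\Delta+\|(Q,q)\|),\qquad \Delta:=\|(X_Q,y_q)-(Q,q)\|.\tag{4}$$

Condition (3) can say much more than a small absolute residual does. Take the system $X_{11}=0$, $X_{nn}=1$, $X_{k+1,k+1}=X_{kn}$ for $k\le n-2$, of the type studied in [Sturm, 2000]. An absolute residual $\varepsilon$ permits an error of $\varepsilon^{2^{1-n}}$. In an $\varepsilon$-solution, all entries other than $X_{nn}$ vanish, as they should.

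There are two limitations. The LP bound is quasi-polynomial and still involves $\log L$, so it does not give a strongly polynomial algorithm. For a general SDP we prove (3) and (4), but no bound on the distance from the output to $(X_Q,y_q)$.

Both results come from a recursive search over the logarithms of the unknowns. We do not claim the design of this recursion. Its two weight vectors, two preliminary passes, single call at half scale and reweighting step follow our recollection of a quasi-polynomial algorithm for mean-payoff games [OpenAI, 2026]. We were unable to consult that preprint, so we prove everything we need. A recursion of the same general kind was used for parity games in [Parys, 2019].

Games are known to reduce to LP with exponentially long coefficients, and to SDP [Allamigeon et al., 2014; Bodirsky, Loho and Skomra, 2025]. Our contribution is to carry the algorithm in the opposite direction. We state the recursion for an arbitrary labelling oracle, construct such oracles for LP and SDP, and pass from solutions to projections. The LP oracle plays the role of the basic procedure in [Chubanov, 2015]. For SDP we regularize, as Lin does, but in the logarithms of the unknowns.

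Section 2 states the recursion and Section 3 analyzes it. Sections 4 and 5 treat linear and semidefinite programs.

## 2 Algorithm

For $f\in(\mathbb R\cup\{-\infty\})^n$ and $h\ge0$, let

$$\operatorname{Top}(f,h):=\{j: f_j>-\infty,\ f_j\ge\max f-h\}.$$

An *oracle* assigns a set $\mathcal O(w)\subseteq[n]$ to each query $w\in\mathbb R^n$. We say that

- it *accepts $f$ at $w$* if $\operatorname{Top}(f-w,32)\subseteq\mathcal O(w)$;
- it *rejects $g$ at $w$* if $\operatorname{Top}(g+w,32)\cap\mathcal O(w)=\emptyset$.

The vectors $f$ and $g$ are unknown to the algorithm. One may think of them as the logarithms of a primal and a dual solution, and of $w$ as a diagonal scaling. The algorithm enlarges the margin from 32 to any given power of two $h\ge1$. It carries positive weight vectors $\alpha,\beta\in\mathbb R^n$, and we write $\alpha(U)=\sum_{j\in U}\alpha_j$.

**Algorithm 1** $\operatorname{Sep}(w,h,\alpha,\beta)$

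1. If $h\le32$, return $\mathcal O(w)$. Otherwise, if $\alpha_j\beta_j>1$ for all $j$, return $\{j:\alpha_j\le1\}$. Otherwise set $t=h/64$.

2. Set $u=w$. Repeat the following until a repetition leaves $u$ unchanged:
   - compute $P=\operatorname{Sep}(u,t,\frac54\alpha,\beta)$;
   - add $t$ to $u_j$ for every $j\in P$ with $u_j<w_j+3h$.

   Set $P_1=\{j:u_j-w_j\ge2h\}$.

3. Set $v=u$. Repeat the following until a repetition leaves $v$ unchanged:
   - compute $P=\operatorname{Sep}(v,t,\alpha,\frac54\beta)$;
   - subtract $t$ from $v_j$ for every $j\notin P$ with $v_j>u_j-6h$.

   Set $P_2=\{j:u_j-v_j\le4h\}$.

4. Compute $P_0=\operatorname{Sep}(v,h/2,\alpha,\beta)$ and put
$$(\alpha'_j,\beta'_j)=\begin{cases}(\frac56\alpha_j,\frac32\beta_j),&j\in P_0,\\ (\frac32\alpha_j,\frac56\beta_j),&j\notin P_0.\end{cases}$$
   Compute $P_3=\operatorname{Sep}(w,h,\alpha',\beta')$.

5. Return the indices that belong to at least two of $P_1,P_2,P_3$.

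We abbreviate $\operatorname{Sep}(w,h,\mathbf 1/n,\mathbf 1/n)$ to $\operatorname{Sep}(w,h)$.

## 3 Correctness of the algorithm

We begin with the amount of work.

**Lemma 3.1** *$\operatorname{Sep}(w,h)$ terminates after at most $(580\,n\log(2h))^{1+7\log n}$ calls in total. All its oracle queries lie in*
$$\mathcal B(w,h):=\{w'\in w+\mathbb Z^n:\|w'-w\|_\infty\le12h\}.$$

**Proof.** In each call, $\alpha_j\beta_j$ is independent of $j$. Define the *budget* of the call as the least integer $\ell\ge0$ with $(5/4)^\ell\alpha_j\beta_j>1$. Initially $\ell\le1+7\log n$.

Steps 2 and 3 make at most $192n+1$ and $384n+1$ calls. These calls, and the call for $P_3$, have budget $\ell-1$. The only other call is the one for $P_0$, and it halves the margin.

Let $N_\ell$ be the largest total number of calls generated from budget $\ell$ and margin at most $h$. Following the chain of calls for $P_0$ gives
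$$N_0=1,\qquad N_\ell\le\log(2h)\,(1+579nN_{\ell-1}),$$
which proves the count.

Every value taken by $u$ or $v$ lies in $w+\mathbb Z^n$, within distance $6h$ of $w$. Since $6h+12(h/2)=12h$, the second claim follows by induction. ■

Fix $f$ and $g$. A call $\operatorname{Sep}(w,h,\alpha,\beta)$ is

- *$f$-admissible* if the oracle accepts $f$ throughout $\mathcal B(w,h)$ and $\alpha(\operatorname{Top}(f-w,32h))\le1$;
- *$g$-admissible* if the oracle rejects $g$ throughout $\mathcal B(w,h)$ and $\beta(\operatorname{Top}(g+w,32h))\le1$.

We prove the following two statements by induction over the recursion.

**(F)** The output of an $f$-admissible call contains $\operatorname{Top}(f-w,h)$.

**(G)** The output of a $g$-admissible call is disjoint from $\operatorname{Top}(g+w,h)$.

Neither statement uses the hypothesis of the other.

### 3.1 Step 1

If $h\le32$, both statements hold by definition. Suppose next that $\alpha_j\beta_j>1$ for all $j$. In an $f$-admissible call, every $j\in\operatorname{Top}(f-w,h)$ has $\alpha_j\le1$. In a $g$-admissible call, every $j\in\operatorname{Top}(g+w,h)$ has $\beta_j\le1$, hence $\alpha_j>1$. So (F) and (G) hold again.

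From now on, consider a call that passes Step 1, and assume (F) and (G) for its recursive calls. For every $e\in\mathbb R^n$,
$$\operatorname{Top}(f+e,r)\subseteq\operatorname{Top}(f,\ r+\max e-\min e).\tag{5}$$
Each value $p$ of $u$ or $v$ satisfies $-6h\le p_j-w_j\le3h$, so
$$\operatorname{Top}(f-p,16h)\subseteq\operatorname{Top}(f-w,32h),\qquad \operatorname{Top}(g+p,16h)\subseteq\operatorname{Top}(g+w,32h).\tag{6}$$

Every recursive call inherits the conditions on the oracle. By (6), a recursive call with unchanged $\alpha$ inherits $f$-admissibility, and one with unchanged $\beta$ inherits $g$-admissibility.

### 3.2 Step 2

In the next two statements, $u$ and $v$ denote their final values.

**Lemma 3.2** *(a) If the call is $g$-admissible, then $\operatorname{Top}(g+w,h)$ is contained in $\operatorname{Top}(g+u,h)$ and is disjoint from $P_1$.*

*(b) If the call is $f$-admissible, then $\operatorname{Top}(f-w,h)\subseteq P_1$ or $\alpha(\operatorname{Top}(f-u,h/2))>4/5$.*

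**Proof.** (a) By (G), a coordinate $u_j$ is raised only when $g_j+u_j$ is more than $t$ below the current maximum. Hence $\max(g+u)$ remains equal to $\max(g+w)$. As $u\ge w$, the inclusion follows. For $j\in\operatorname{Top}(g+w,h)$ we also have
$$g_j+u_j\le\max(g+w)\le g_j+w_j+h,$$
so $j\notin P_1$.

(b) Suppose that $\alpha(\operatorname{Top}(f-u,h/2))\le4/5$. Since $32t=h/2$, the last call of Step 2 is $f$-admissible. Its output therefore contains every maximizer $i$ of $f-u$. That repetition changed nothing, so $u_i=w_i+3h$. For $j\in\operatorname{Top}(f-w,h)$ we obtain
$$f_j-u_j\le f_i-u_i\le\max(f-w)-3h\le f_j-w_j-2h.$$
Thus $j\in P_1$. ■

### 3.3 Step 3

**Lemma 3.3** *(a) If the call is $f$-admissible, then $\operatorname{Top}(f-w,h)\subseteq P_2$ and $\operatorname{Top}(f-u,h/2)\subseteq\operatorname{Top}(f-v,h/2)$.*

*(b) If the call is $g$-admissible, then $\operatorname{Top}(g+w,h)\cap P_2=\emptyset$ or $\beta(\operatorname{Top}(g+v,h/2))>4/5$.*

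**Proof.** (a) By (F), a coordinate $v_j$ is lowered only when $f_j-v_j$ is more than $t$ below the current maximum. Hence $\max(f-v)=\max(f-u)$. Together with $v\le u$, this gives the second inclusion.

If $j\in\operatorname{Top}(f-w,h)$, then $j\in\operatorname{Top}(f-u,4h)$ by (5). So $f_j-v_j\le\max(f-u)\le f_j-u_j+4h$, and $j\in P_2$.

(b) Suppose that $\beta(\operatorname{Top}(g+v,h/2))\le4/5$. The last call of Step 3 is then $g$-admissible. A maximizer $i$ of $g+v$ lies outside its output, so $v_i=u_i-6h$. For $j\in\operatorname{Top}(g+w,h)$, Lemma 3.2(a) gives
$$g_j+v_j\le\max(g+u)-6h\le g_j+u_j-5h.$$
Thus $j\notin P_2$. ■

### 3.4 Steps 4 and 5

**Theorem 3.4** *Statements (F) and (G) hold for every call. In particular, let $P=\operatorname{Sep}(w,h)$.*

*(a) If the oracle accepts $f$ throughout $\mathcal B(w,h)$, then $\operatorname{Top}(f-w,h)\subseteq P$.*

*(b) If the oracle rejects $g$ throughout $\mathcal B(w,h)$, then $\operatorname{Top}(g+w,h)\cap P=\emptyset$.*

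**Proof.** Let the call be $f$-admissible. By Lemma 3.3(a), $P_2$ contains $\operatorname{Top}(f-w,h)$. If $P_1$ does too, (F) follows. Otherwise the set $V=\operatorname{Top}(f-u,h/2)$ has $\alpha(V)>4/5$.

Put $U=\operatorname{Top}(f-w,32h)$. Then $V\subseteq U$ by (6). Also $V\subseteq P_0$, by Lemma 3.3(a) and (F) applied to the call for $P_0$. Therefore
$$\alpha'(U)=\tfrac32\alpha(U)-\tfrac23\alpha(U\cap P_0)\le\tfrac32-\tfrac8{15}<1.$$
So the call for $P_3$ is $f$-admissible, and $P_3$ contains $\operatorname{Top}(f-w,h)$. This proves (F).

Now let the call be $g$-admissible. By Lemma 3.2(a), $P_1$ misses $\operatorname{Top}(g+w,h)$. If $P_2$ does too, (G) follows. Otherwise $V=\operatorname{Top}(g+v,h/2)$ has $\beta(V)>4/5$. This set lies in $U=\operatorname{Top}(g+w,32h)$ by (6), and it misses $P_0$ by (G). Hence
$$\beta'(U)=\tfrac32\beta(U)-\tfrac23\beta(U\setminus P_0)<1,$$
and $P_3$ misses $\operatorname{Top}(g+w,h)$. This proves (G).

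Finally, for $\alpha=\beta=\mathbf 1/n$ the conditions on the weights hold automatically. ■

## 4 Linear programs

We use the standard bounds on the lengths of basic solutions and of the numbers arising in Gaussian elimination [Schrijver, 1986].

### 4.1 Finding a solution

**Lemma 4.1** *Let $W\subseteq\mathbb R^n$ be the kernel of a rational matrix with at most $n$ rows and $L$-bit entries. There is an oracle that, at every $w\in\mathbb Z^n$, accepts $\log x$ for all $0\le x\in W$ and rejects $\log s$ for all $0\le s\in W^\perp$. A query takes $n^{O(1)}\log(2+\|w\|_\infty)$ arithmetic operations on numbers of $n^{O(1)}(L+\|w\|_\infty)$ bits.*

**Proof.** Compute $2^{-w}$ by repeated squaring, and then the orthogonal projector $\Pi$ onto $V=\{2^{-w}x:x\in W\}$. Let $\eta=2^{-66}/n$. The entries of $\Pi$ lie in $[-1,1]$. By bisection, approximate each within $\eta/n$ by a number of $O(\log n)$ bits, and call the resulting matrix $\tilde\Pi$.

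Put $j\in\mathcal O(w)$ if and only if the system
$$\xi\in[0,1]^n,\qquad\|\xi-\tilde\Pi\xi\|_\infty\le\eta,\qquad\xi_j\ge2^{-32}\tag{7}$$
is solvable. Its coefficients have $O(\log n)$ bits, so any polynomial LP algorithm decides this in $n^{O(1)}$ operations.

Let $0\le x\in W$ and $j\in\operatorname{Top}(\log x-w,32)$. Then $2^{-w}x$, divided by its largest entry, solves (7). Hence $\log x$ is accepted.

Let $0\le s\in W^\perp$ and $j\in\operatorname{Top}(\log s+w,32)$. Let $\zeta\in V^\perp$ be $2^ws$ divided by its largest entry. A solution $\xi$ of (7) would give
$$2^{-64}\le\zeta^T\xi=\zeta^T(\xi-\Pi\xi)\le2n\eta=2^{-65},$$
which is impossible. Hence $\log s$ is rejected. ■

**Theorem 4.2** *Consider an LP with at most $n$ variables and constraints and with rational $L$-bit coefficients. One can find an optimal solution, or decide that the LP is infeasible or unbounded, in $(n\log L)^{O(\log n)}$ arithmetic operations on numbers of $n^{O(1)}L$ bits.*

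**Proof.** We first decide whether $Ax=b$, $x\ge0$ is solvable. Let $W=\ker[A,-b]$. By Tucker's theorem there are nonnegative $\bar x\in W$ and $\bar s\in W^\perp$ with $\bar x+\bar s\ge\mathbf 1$. Their supports partition the coordinates, and the system is solvable exactly when the last coordinate belongs to the support of $\bar x$.

Taking a basic solution, we may assume that the nonzero entries of $\bar x$ and $\bar s$ lie in $[2^{-D},2^D]$, where $D=n^{O(1)}L$. Let $h$ be the least power of two with $h\ge2D$. Then $\operatorname{Top}(\log\bar x,h)$ and $\operatorname{Top}(\log\bar s,h)$ are the two supports. By Lemma 4.1 and Theorem 3.4, $\operatorname{Sep}(0,h)$ returns the support of $\bar x$. Lemmas 3.1 and 4.1 give the stated cost.

To find a solution, go through the variables and delete each one whose deletion preserves solvability. The remaining columns are linearly independent, so Gaussian elimination gives a basic solution. A general LP is handled by applying this procedure to its constraints and to its primal-dual optimality conditions. ■

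### 4.2 Finding the projection

For an LP, $S_p\times S_d$ is a polyhedron. After a translation, we must find the least-norm point $p^*$ of a nonempty polyhedron $\{p\in\mathbb R^d:Ep\ge e\}$ with $r$ inequalities. Here $r,d=O(n)$. Let
$$Z=\{z=(\lambda,\sigma)\in\mathbb R^{2r}_+:\sigma=EE^T\lambda-e\}.$$
With each $z\in Z$ we associate $p=E^T\lambda$. Then
$$\lambda^T\sigma=\|p\|^2-e^T\lambda.\tag{8}$$

By the optimality conditions, $Z$ has a point with $\lambda^T\sigma=0$, and every such point gives $p=p^*$. Fix such a point $z^*$ that is a vertex of $Z$. Its nonzero entries lie in $[2^{-D},2^D]$ for an integer $D=n^{O(1)}L$.

A *profile of level $\gamma$* is a vector $k\in\mathbb Z^{2r}$ with $k_i+k_{r+i}=\gamma$ for all $i\le r$. It is *feasible* if $Z(k)=\{z\in Z:z\le2^k\}$ is nonempty, and *valid* if $z^*\in Z(k)$.

The next lemma turns feasible profiles into valid ones. It uses piecewise linear approximation, in the manner of [Hochbaum and Shanthikumar, 1990].

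**Lemma 4.3** *Let $k'$ be a feasible profile of level $\gamma$, and let $k$ be a valid profile of level at least $\gamma$. Suppose that their entries are $O(D)$ in absolute value. Then a valid profile $I(k,k')\le k$ of level $\gamma-1$ can be found by solving $O(r)$ LPs of dimension $n^{O(1)}$ with coefficients of $n^{O(1)}L$ bits.*

**Proof.** Find a basic solution $\bar z\in Z(k')$. Since $\lambda^{*T}\sigma^*=0$,
$$\|p^*-\bar p\|^2=(\lambda^*-\bar\lambda)^T(\sigma^*-\bar\sigma)\le\bar\lambda^T\bar\sigma\le r2^\gamma.$$
Choose a power of two $\tau$ with $2^\gamma/(128d)<\tau^2\le2^\gamma/(32d)$, and put $M=\lceil\sqrt{128rd}\,\rceil$. Then $\|p^*-\bar p\|_\infty\le M\tau$.

Let $\varphi_i$ be the maximum of the tangent lines to $t^2$ at the points $\bar p_i+\ell\tau$, where $\ell=-M,\dots,M$. For $|t-\bar p_i|\le M\tau$ we have $t^2-\tau^2\le\varphi_i(t)\le t^2$. Consider the polytope
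$$K=\Big\{z\in Z(k):\ \|p-\bar p\|_\infty\le M\tau,\ \ \sum_i\varphi_i(p_i)\le e^T\lambda\Big\}.$$
With $d$ auxiliary variables it has a linear description of polynomial size. By (8), it contains $z^*$, and all its points satisfy $\lambda^T\sigma\le d\tau^2\le2^{\gamma-5}$.

Compute $m_j=\max_{z\in K}z_j$ for every $j$. The midpoint of the maximizers for $i$ and $r+i$ shows that $m_im_{r+i}\le2^{\gamma-3}$. Hence
$$\lceil\log m_i\rceil+\lceil\log m_{r+i}\rceil\le\gamma-1<k_i+k_{r+i}.$$
Define
$$k''_i=\max\{\lceil\log m_i\rceil,\ \gamma-1-k_{r+i}\},\qquad k''_{r+i}=\gamma-1-k''_i.$$
These integers can be found by bisection. They satisfy $\log m\le k''\le k$, so we may take $I(k,k')=k''$. ■

Lowering the level by one at a time would take about $D$ steps. We avoid this by extrapolating, much as the long steps of [Allamigeon et al., 2022] extrapolate the central path. A failed extrapolation will also count as progress.

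**Theorem 4.4** *For a solvable LP, the projection of $(Q,q)$ onto $S_p\times S_d$ can be computed exactly in $(n\log L)^{O(\log n)}$ arithmetic operations on numbers of $n^{O(1)}L$ bits.*

**Proof.** Start from the valid profile $k=D\mathbf 1$ and perform rounds of the following form. Stop as soon as the level of $k$ is below $-2D$.

- Set $k^0=k$ and replace $k$ by $I(k,k)$.
- While the profile $k'=2k-k^0$ is feasible, replace $k$ by $I(k,k')$.

All profiles that occur have entries at most $D$ and level at least $-6D-1$, so Lemma 4.3 applies. Each repetition of the loop at least doubles the difference between the levels of $k^0$ and $k$. A round therefore has $O(\log D)$ repetitions.

Suppose that a round ends because $k'$ is infeasible. Then $z^*_j>2^{k'_j}$ for some $j$. Writing $\kappa_j=\lceil\log z_j^*\rceil$, we have $\kappa_j>2k_j-k^0_j$, and so
$$0\le k_j-\kappa_j<\tfrac12(k^0_j-\kappa_j).$$
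For $j$ in the support of $z^*$, the integer $k_j-\kappa_j$ starts in $[0,2D]$ and never increases. Hence there are $O(r\log D)$ rounds.

At termination, each pair $\{i,r+i\}$ contains an index $j$ with $k_j<-D$, and validity forces $z_j^*=0$. One more LP finds a point of $Z$ that vanishes at these indices. It has $\lambda^T\sigma=0$, so it gives $p^*$. In all we solve $n^{O(1)}\log^2L$ LPs, and Theorem 4.2 completes the proof. ■

## 5 Semidefinite programs

In this section we count bit operations.

### 5.1 A regularized equation

Let $F:\mathbb R^N\to\mathbb R^N$ be order preserving and satisfy
$$F(w+t\mathbf 1)=F(w)+t\mathbf 1\quad(t\in\mathbb R),\qquad\|F(w)-w\|_\infty\le2.\tag{9}$$
Such a map is nonexpansive in $\|\cdot\|_\infty$. Let $\delta\le1$ be a power of two. By the contraction principle, the equation
$$F(w)-w=\delta w\tag{10}$$
has a unique solution $w^*$, and $\|w^*\|_\infty\le2/\delta$.

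**Lemma 5.1** *A point $w$ with $\|w-w^*\|_\infty\le1/4$ can be found with $(N\log(2/\delta))^{O(\log N)}$ evaluations of $F$ and as many further operations. Each evaluation is needed only to accuracy $\delta/32$, at a point whose coordinates have $O(\log(2/\delta))$ bits.*

**Proof.** Put $G(w)=F(w)-(1+\delta)w$ and $\nu=\delta/1024$. At the query $w/\nu$, let the oracle return the indices at which the computed value of $G(w)$ is positive. Let $f=w^*/\nu$ and $g=-f$.

Suppose that $M=\max(w^*-w)\ge1/8$. Monotonicity and (9) give $F(w)\ge(1+\delta)w^*-M\mathbf 1$. If $w_j^*-w_j\ge M-32\nu$, then
$$G_j(w)\ge(1+\delta)(M-32\nu)-M\ge\delta/8-64\nu=\delta/16.$$
So the oracle accepts $f$ at $w/\nu$. Symmetrically, it rejects $g$ there whenever $\max(w-w^*)\ge1/8$.

We maintain $w$ and $r$ with $\|w-w^*\|_\infty\le r$, starting from $w=0$ and $r=2/\delta$. While $r>1/4$, choose a power of two $h$ with $r/64<\nu h\le r/32$, and compute $P=\operatorname{Sep}(w/\nu,h)$.

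Suppose that $w_j^*-w_j>r-\nu h$. Then $j\in\operatorname{Top}(f-w/\nu,h)$. Moreover, every $w'\in\nu\mathcal B(w/\nu,h)$ satisfies $\max(w^*-w')>r-13\nu h>1/8$. Theorem 3.4(a) gives $j\in P$. In the same way, $w_j-w^*_j>r-\nu h$ implies $j\notin P$.

We may therefore raise $w_j$ by $\nu h/2$ for $j\in P$, lower it by $\nu h/2$ for $j\notin P$, and replace $r$ by $r-\nu h/2\le\frac{127}{128}r$. This happens $O(\log(2/\delta))$ times. Lemma 3.1 bounds the cost and the size of the queries. ■

### 5.2 Finding a solution

Consider a homogeneous system $Bv=0$, $v\in\mathcal K\subseteq\mathbb R^N$, with floating-point coefficients and no zero row. For a rational $0<\eta<1$, define
$$R(w)=\{v\in\mathcal K:\ |v|\le4\cdot2^w,\ \ |Bv|\le\eta\,|B|2^w\},$$
$$F_j(w)=\max\Big\{w_j-2,\ \ \log\max_{v\in R(w)}|v_j|\Big\}.$$
The set $R(w)$ is compact and convex and contains 0. It grows with $w$, and $R(w+t\mathbf 1)=2^tR(w)$. Thus $F$ is order preserving and satisfies (9).

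The numbers $2^{w_j}$ may be too long to write down, but they are not needed to evaluate $F$.

**Lemma 5.2** *One can compute $F_j(w)$ within $2^{-p}$ in time polynomial in $p$ and the lengths of $B$, $w$ and $\eta$. If $F_j(w)\ge w_j-1/2$, one can also find, in scaled coordinates, a point $v\in R(w)$ with $|v_j|\ge2^{w_j-1}$.*

**Proof.** Write $v_j=m_j\xi_j$. Take $m_j=2^{w_j}$ for free variables and diagonal entries. For an off-diagonal entry $(a,b)$ of a block, take
$$m_{ab}=\min\{2^{w_{ab}},\sqrt{m_{aa}m_{bb}}\}.$$
Then $R(w)$ is described by the following conditions.

- We have $\|\xi\|_\infty\le4$. Where $m_{ab}<2^{w_{ab}}$, this bound follows from semidefiniteness.
- For each block, the matrix with entries $\xi_{ab}\,m_{ab}/\sqrt{m_{aa}m_{bb}}$ is positive semidefinite.
- For each row, $|\sum_j\tilde B_{ij}\xi_j|\le\eta$, where $\tilde B_{ij}=B_{ij}m_j/(|B|2^w)_i$.

All coefficients of the $\xi_j$ lie in $[-1,1]$, and they can be approximated in polynomial time by subtracting exponents. Also $\sum_j|\tilde B_{ij}|\le1$.

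Let $\xi^0$ have diagonal entries $\eta/2$ and all other entries zero. The scaled set contains every $\xi$ with $\|\xi-\xi^0\|_\infty\le\eta/(2N)$. It is therefore a convex body with known inner and outer balls and a polynomial-time weak membership test. Over such a body, a linear function can be maximized to accuracy $2^{-p}$ in polynomial time [Grötschel, Lovász and Schrijver, 1988, Section 4.3]. A small move toward $\xi^0$ makes the computed point exactly feasible.

Applying this to $\pm\xi_j$ proves both claims, since
$$F_j(w)=w_j+\log\max\{1/4,\ m_j2^{-w_j}\max|\xi_j|\}.$$
■

**Lemma 5.3** *Let the system $Bv=d$, $v\in\mathcal K$ have fewer than $N$ unknowns. Suppose that its nonzero coefficients are floating-point numbers with absolute values in $[2^{-D},2^D]$, where $D\ge2$. There is an algorithm that either returns a floating-point $\varepsilon$-solution or reports failure. It does not fail if the system has an exact solution with $\|v\|_\infty\le2^D$. Its running time is*
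$$\big(N\log(D+\log(1/\varepsilon))\big)^{O(\log N)}$$
*times a polynomial in the input length and $\log(1/\varepsilon)$.*

**Proof.** We may assume that $\varepsilon$ is a power of two. Add a $1\times1$ block $v_0\ge0$, and rename $[B,-d]$ as $B$. We seek an $\varepsilon$-solution of $Bv=0$ with $v_0=1$.

Put $\theta=64^{-N}/8$ and $\eta=\varepsilon\theta/8$. Let $H_0$ be the least power of two with
$$2^{H_0}\ge16N4^D/\eta,\tag{11}$$
and set $\Lambda=8^NH_0$ and $\delta=2/\Lambda$. Use Lemmas 5.1 and 5.2 to find $w$ within $1/4$ of the solution $w^*$ of (10). This accounts for the running time. Note that $w_j^*\le\Lambda$ for all $j$. Report failure if $w_0<\Lambda-H_0$.

*An exact solution excludes failure.* Let $v^*$ be an exact solution with $v^*_0=1$ and $\|v^*\|_\infty\le2^D$. Take the largest $s$ with $s|v^*|\le4\cdot2^{w^*}$. Then $sv^*\in R(w^*)$, and equality holds in some coordinate $j$. So $F_j(w^*)=w^*_j+2$, and (10) gives $w^*_j=\Lambda$. Consequently
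$$4\cdot2^{\Lambda-D}\le s\le4\cdot2^{w_0^*}.$$
Thus $w_0\ge\Lambda-D-1/4\ge\Lambda-H_0$.

It remains to construct an $\varepsilon$-solution when failure is not reported.

*The support.* The $N$ intervals $(8^kH_0,8^{k+1}H_0]$, $0\le k<N$, are disjoint, and none contains $\Lambda-w_0$. So one of them, say $(H,8H]$, contains none of the numbers $\Lambda-w_j$. Let $J=\{j:w_j\ge\Lambda-H\}$. Then $0\in J$, and $w_j<\Lambda-8H$ for $j\notin J$.

For $j\in J$ we have $w_j^*>0$, because $H\le\Lambda/8$. By (10), $F_j(w^*)>w_j^*$, and so $F_j(w)\ge w_j-1/2$. Lemma 5.2 supplies $v^j\in R(w)$ with $|v^j_j|\ge2^{w_j-1}$.

Starting from zero, go through $J$ in order. At its $k$-th element $j$, add either $64^{-k}v^j$ or nothing, whichever makes coordinate $j$ larger in absolute value. That absolute value is then at least $64^{-k}2^{w_j}/4$, and later terms change it by at most $64^{-k}2^{w_j}/8$. The resulting point $v$ lies in $R(w)$ and satisfies
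$$|v_j|\ge\theta2^{w_j}\ge\theta2^{\Lambda-H}\quad(j\in J),\qquad|v_j|\le2^{\Lambda-8H+2}\quad(j\notin J).\tag{12}$$
Let $\hat v$ agree with $v$ on $J$ and vanish elsewhere.

*The equations.* If row $i$ has no nonzero coefficient in $J$, then $(B\hat v)_i=0$. Otherwise $(|B||\hat v|)_i\ge\theta2^{\Lambda-H-D}$. The definition of $R(w)$, together with (11) and (12), then gives
$$|(B\hat v)_i|\le\frac\eta\theta(|B||\hat v|)_i+5N2^{D+\Lambda-8H}\le\frac\varepsilon4(|B||\hat v|)_i.\tag{13}$$

*The cone.* Let $Y$ be a block of $v$. All its entries are at most $2^{\Lambda+3}$ in absolute value. If the diagonal position $(a,a)$ is outside $J$, then
$$|Y_{ab}|\le\sqrt{Y_{aa}Y_{bb}}\le2^{\Lambda-4H+3}<\theta2^{\Lambda-H},$$
so the whole of row $a$ is outside $J$. Hence the corresponding block of $\hat v$ arises from a principal submatrix of $Y$, padded with zeros, by deleting some off-diagonal entries. By (11) and (12), each deleted entry is at most $\frac{\varepsilon}{32N}\sqrt{Y_{aa}Y_{bb}}$ in absolute value.

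Now divide $\hat v$ by $\hat v_0>0$. Multiply the diagonal entries of the original blocks by $1+\varepsilon/8$. Round every entry other than $v_0=1$ to a floating-point number, with relative error at most $\varepsilon/(32N)$.

In the scaling that gives the principal submatrix unit diagonal, its diagonal entries have increased by at least $\varepsilon/16$. Its other entries have changed by at most $\varepsilon/(32N)$. The change is diagonally dominant, so the final point lies in $\mathcal K$.

Apart from the common division, each entry of $\hat v$ has changed by a relative amount of at most $\varepsilon/6$. By (13), every relative residual is now at most $(\varepsilon/4+\varepsilon/6)/(1-\varepsilon/6)\le\varepsilon$. ■

### 5.3 Finding the projection

We need the following bound from [Porkolab and Khachiyan, 1997]. Suppose that a system of linear inequalities with $L$-bit integer coefficients has a positive semidefinite solution of order $k$. Then it has one whose norm is at most $2^{Lk^{O(k^2)}}$.

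**Theorem 5.4** *Suppose that both problems in (1) have optimal solutions and that their optimal values agree. For $0<\varepsilon<1$, a floating-point $\varepsilon$-solution $(X,y,S)$ of (2) satisfying (4) can be computed in $n^{O(\log n)}(L+\log(1/\varepsilon))^{O(1)}$ bit operations.*

**Proof.** Let $\varepsilon'$ be a power of two in $(\varepsilon/20,\varepsilon/10]$. Apply the quoted bound to (2), writing $y$ as a difference of nonnegative vectors. The projection is no farther from $(Q,q)$ than the solution so obtained. Hence there is an explicit
$$D=L2^{n^{O(1)}}+\log(1/\varepsilon')$$
such that $2^D$ bounds $\Delta$, the coefficients, and the entries of $X_Q$, $y_q$ and $C-\mathcal A^*(y_q)$.

Let $p$ and $p^0$ list the $n^2+m$ entries of $(X,y)$ and $(Q,q)$. For $\rho\in[\varepsilon',2^D]$, add to (2) a block $Y\succeq0$, indexed by $0,\dots,n^2+m$, with the equations
$$Y_{aa}=\rho\ \ (a\ge0),\qquad Y_{ab}=0\ \ (1\le a<b),\qquad p_a-Y_{0a}=p^0_a\ \ (a\ge1).$$
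If $\rho\ge\Delta$, the projection extends to an exact solution with entries bounded by $2^D$. In that case the algorithm of Lemma 5.3, run with accuracy $\varepsilon'$, succeeds.

Conversely, take any $\varepsilon'$-solution. It has $Y_{ab}=0$ exactly for $1\le a<b$, and $Y_{aa}\le(1+3\varepsilon')\rho$. Semidefiniteness gives $\|(Y_{0a})_{a\ge1}\|\le(1+3\varepsilon')\rho$. The last group of equations gives
$$(1-\varepsilon')|p_a-p_a^0|\le(1+\varepsilon')|Y_{0a}|+2\varepsilon'|p^0_a|.$$
Therefore
$$\|p-p^0\|\le(1+3\varepsilon')^2\rho+3\varepsilon'\|p^0\|.\tag{14}$$

Consider the floating-point numbers in $[\varepsilon',2^D]$ with $1+\log(1/\varepsilon')$ significant bits. Consecutive ones have ratio at most $1+\varepsilon'$. Bisection with $O(\log(D/\varepsilon'))$ runs finds one of them, $\rho$, at which the algorithm succeeds, and which either equals $\varepsilon'$ or has a predecessor at which the algorithm fails. A failure occurs only below $\Delta$, so
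$$\rho\le\max\{\varepsilon',(1+\varepsilon')\Delta\}.$$
Since $(1+3\varepsilon')^2(1+\varepsilon')\le1+\varepsilon$, inequality (14) implies (4).

For the running time, put $\ell=L+\log(1/\varepsilon)$. There are $O(n^4)$ unknowns, and $\log D\le n^{O(1)}+O(\log\ell)$. The total cost is thus $(n\log\ell)^{O(\log n)}\ell^{O(1)}$. If $\log\ell\le n$, the first factor is $n^{O(\log n)}$. Otherwise it is $2^{O((\log\log\ell)^2)}=O(\ell)$. ■

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, (2014) *Combinatorial simplex algorithms can solve mean payoff games*, SIAM J. Optim., 24, pp. 2096-2117.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, (2018) *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2, pp. 140-178.

[3] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, (2022) *Interior point methods are not worse than Simplex*, arXiv:2206.08810.

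[4] M. Bodirsky, G. Loho and M. Skomra, (2025) *Reducing stochastic games to semidefinite programming*, Proc. ICALP.

[5] S. Chubanov, (2015) *A polynomial projection algorithm for linear feasibility problems*, Math. Program., 153, pp. 687-713.

[6] B. Cui, H. Li and X. Miao, (2026) *Extending Tardos's theorem to separable convex quadratic programming*, arXiv:2610.07465.

[7] B. Gärtner, (1995) *A subexponential algorithm for abstract optimization problems*, SIAM J. Comput., 24, pp. 1018-1035.

[8] M. Grötschel, L. Lovász and A. Schrijver, (1988) *Geometric algorithms and combinatorial optimization*, Springer, Berlin.

[9] D. S. Hochbaum and J. G. Shanthikumar, (1990) *Convex separable optimization is not much harder than linear optimization*, J. ACM, 37, pp. 843-862.

[10] G. Kalai, (1992) *A subexponential randomized simplex algorithm*, Proc. STOC, pp. 475-482.

[11] A. Lin, (2007) *Projection onto the solution set of semidefinite programs*, Advanced Modeling and Optimization, 9, no. 1.

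[12] J. Matoušek, M. Sharir and E. Welzl, (1996) *A subexponential bound for linear programming*, Algorithmica, 16, pp. 498-516.

[13] R. O'Donnell, (2017) *SOS is not obviously automatizable, even approximately*, Proc. ITCS.

[14] W. Oettli and W. Prager, (1964) *Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides*, Numer. Math., 6, pp. 405-409.

[15] OpenAI, (2026) *Deterministic quasi-polynomial-time mean-payoff games*, preprint. Cited from memory; bibliographic details not verified.

[16] P. Parys, (2019) *Parity games: Zielonka's algorithm in quasi-polynomial time*, Proc. MFCS.

[17] G. Pataki and A. Touzov, (2021) *How do exponential size solutions arise in semidefinite programming?*, arXiv:2103.00041.

[18] L. Porkolab and L. Khachiyan, (1997) *On the complexity of semidefinite programs*, J. Global Optim., 10, pp. 351-365.

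[19] A. Schrijver, (1986) *Theory of linear and integer programming*, Wiley, Chichester.

[20] J. F. Sturm, (2000) *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10, pp. 1228-1248.

[21] É. Tardos, (1986) *A strongly polynomial algorithm to solve combinatorial linear programs*, Oper. Res., 34, pp. 250-256.

[22] S. A. Vavasis and Y. Ye, (1996) *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74, pp. 79-120.

[23] L. A. Végh, (2016) *A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives*, SIAM J. Comput., 45, pp. 1729-1761.

[24] Y. B. Zhao and D. Li, (2002) *Locating the least 2-norm solution of linear programs via a path-following method*, SIAM J. Optim., 12, pp. 893-912.
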